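# On the Stability Degree of Robust Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narter and Incer assign degree $m$ to an equilibrium whose best decay estimate has order $t^{-1/m}$. We ask how large the degree can be when, for some $c>0$, asymptotic stability survives every time-varying perturbation bounded by $c\|x\|^{q+1}$. For an autonomous locally Lipschitz system in $\mathbb R^n$ with finite gain, which every degree estimate requires, we prove that degree $nq$ is admissible. For all $n\ge2$ and $q>0$, we construct a Lipschitz system whose degree is exactly $nq$. For $n\ge9$, we construct polynomial systems with $m/q$ arbitrarily close to $n-7$. In both constructions the perturbations leave the degree unchanged. Thus a Taylor polynomial can determine a stability degree much larger than its own order.

## I. Introduction

When linearization does not decide the stability of an equilibrium, two questions remain. One is how fast trajectories converge. The other is which terms of the vector field can be changed without destroying convergence.

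For the familiar critical cases, one number answers both. At a stable Hopf point, the radial equation $\dot r=-r^3$ gives decay of order $t^{-1/2}$, and stability survives all perturbations bounded by a small multiple of $r^3$. At a stable Bautin point, $\dot r=-r^5$ gives decay of order $t^{-1/4}$ and tolerates small multiples of $r^5$. In the gradation of Narter and Incer [1], these equilibria have degrees $2$ and $4$. Those authors read the degree as an indicator of the leading stabilizing mechanism, and they propose computing it from the leading terms of the vector field.

This suggests a question. Suppose that the terms of order at most $q+1$ decide stability, in the sense that no perturbation bounded by $c\|x\|^{q+1}$ can destroy it. Must the degree be at most $q$? Must the convergence be algebraic at all?

**Contributions.** For autonomous systems with finite gain, the answer to the second question is yes and the answer to the first is no. Theorem III.4 shows that robustness of order $q$ in $\mathbb R^n$ implies a degree-$nq$ estimate. It assumes no homogeneity, normal form, or Lyapunov function. Theorem IV.2 shows that the factor $n$ is optimal for Lipschitz systems. Theorem IV.3 shows that, for polynomial systems with $n\ge9$, the optimal factor lies between $n-7$ and $n$. In both constructions an open set of trajectories converges at the slow rate, and no higher-order damping improves that rate.

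## II. Related Work

Degree estimates [1] are closely related to rational stability [2], for which Jagt and Peet [3] give Lyapunov characterizations of rate and gain. Stability irrespective of higher-order terms is a classical notion in the theory of critical cases [4]. For an asymptotically stable homogeneous field of order $q+1$, both robustness of order $q$ and decay of order $t^{-1/q}$ are well known [5], [6]. Recent results transfer stability from a Taylor truncation through a polynomial Lyapunov function [7] and give finite-jet tests at double Hopf points [8]. These arguments obtain robustness from a dissipation inequality. We start from robustness and deduce a rate.

The closest result we know in this direction is due to Bhattacharjee [9]. For a particular family of quadratic systems, the energy-halving time is comparable to the inverse square of a structured distance to loss of stability. Our upper bound applies to arbitrary Lipschitz fields, with unstructured perturbations.

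The proof of the upper bound quantifies a standard idea from chain recurrence [10]: a long trajectory nearly returns to an earlier state. Similar cell counts limit the computational power of perturbed systems [11]–[13]. Our main work is to show that the count is attained, or nearly attained, at an equilibrium that attracts every nearby trajectory under every allowed perturbation.

The constructions borrow three devices. Counting by reversing the direction of a digit is the principle of the reflected Gray code. Clocked relaxation toward a target is a standard way to program differential equations [14], [15]. Placing a prescribed system on the sphere of directions, with an output that drives the radius, is also used by Korda [16].

## III. Degree of a Robust Equilibrium

Consider
$$\dot x=f(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $f$ is locally Lipschitz and $f(0)=0$, together with its perturbations
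$$\dot x=f(x)+g(t,x).\tag{2}$$
We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest modulus of a component. The relation $A\asymp B$ means that $A/B$ is bounded above and below by positive constants.

**Definition III.1 (Degree [1]).** Let $\phi_0^\alpha(t;\rho)=\rho e^{-\alpha t}$ and, for $m>0$, let $\phi_m^\alpha(t;\rho)=\rho(1+m\alpha\rho^mt)^{-1/m}$. A number $m\ge0$ belongs to $\mathcal D$ if, for each $t_0\ge0$, there are $C,\alpha,\rho_0>0$ such that
$$\|x(t)\|\le C\phi_m^\alpha(t-t_0;\|x(t_0)\|)$$
whenever $\|x(t_0)\|<\rho_0$ and $t\ge t_0$. It belongs to $\mathcal D_u$ if the constants can be chosen independently of $t_0$. The *degree* is $\min\mathcal D$, when this minimum exists.

For $m>0$, membership in $\mathcal D_u$ is equivalent to the local estimate
$$\|x(t)\|\le C\min\{\|x(t_0)\|,\ (t-t_0)^{-1/m}\}.\tag{3}$$
Suppose that (3) holds and that arbitrarily small initial states give solutions with $\|x(t)\|\asymp t^{-1/m}$ as $t\to\infty$. Then $\mathcal D=\mathcal D_u=[m,\infty)$.

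We say that (1) has *finite gain* if $\|x(t)\|\le C_0\|x(0)\|$ for some $C_0\ge1$, all $t\ge0$, and all small $x(0)$.

**Definition III.2 (Robustness of order $q$).** Let $q\ge0$ and $c>0$. A *$(q,c)$-perturbation* is a continuous map $g(t,x)$, locally Lipschitz in $x$ uniformly in $t$, such that $\|g(t,x)\|\le c\|x\|^{q+1}$ for all $t\ge0$ and all $x$ in a neighborhood of the origin.

The origin of (1) is *$q$-robust* if, for some $c>0$, it is locally asymptotically stable for (2) under every $(q,c)$-perturbation. It is *$q$-robustly of degree $m$* if, for some $c>0$, every such system (2) has $\mathcal D=\mathcal D_u=[m,\infty)$.

Robustness is assumed separately for each perturbation, with no common basin or rate. It nevertheless excludes all small closed pseudo-trajectories.

**Lemma III.3.** *Suppose the origin is $q$-robust with constant $c$. Then there is $\rho_0\in(0,1]$ such that no periodic $C^1$ curve $\gamma$ in $B_{\rho_0}(0)\setminus\{0\}$ satisfies*
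$$\|\dot\gamma-f(\gamma)\|\le c\|\gamma\|^{q+1}.\tag{4}$$

*Proof.* Otherwise, choose such curves $\gamma_j$ with $0<a_j\le\|\gamma_j\|\le b_j\le1/2$ and $4b_{j+1}<a_j$. Let $\chi_j$ equal $1$ on $[a_j,b_j]$, vanish outside $[a_j/2,2b_j]$, and be linear on the two remaining intervals. The supports are disjoint, and $|\chi_j'(s)|\le2/s$. Hence
$$g(t,x)=\sum_j\chi_j(\|x\|)\,\|x\|^{q+1}\,\frac{\dot\gamma_j(t)-f(\gamma_j(t))}{\|\gamma_j(t)\|^{q+1}}$$
is a $(q,c)$-perturbation. Each $\gamma_j$ solves (2), so the origin is not attractive. ∎

**Theorem III.4.** *Suppose the origin of the autonomous system (1) is $q$-robust. Then the following are equivalent:*

1. *the system has finite gain;*
2. *$\mathcal D\ne\emptyset$;*
3. *$nq\in\mathcal D_u$.*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. Assume finite gain $C_0$. Take $\rho_0$ from Lemma III.3, and let $\Lambda$ be a Lipschitz constant of $f$ on $B_{\rho_0}(0)$. Consider a nonzero solution starting so close to the origin that it remains in this ball and in the region where the gain bound applies.

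Fix $\rho\le\rho_0$ and put $\delta=c_1\rho^{q+1}$, where $c_1>0$ is small. Suppose that
$$t_2\ge t_1+1,\qquad \|x(t_1)\|\ge\rho,\qquad \|x(t_2)-x(t_1)\|\le\delta.$$
With $h(s)=3s^2-2s^3$, define
$$\gamma(t_1+s)=h(s)x(t_1+s)+(1-h(s))x(t_2+s),\qquad 0\le s\le1,$$
and let $\gamma=x$ on $[t_1+1,t_2]$. This curve extends to a periodic $C^1$ curve in $B_{\rho_0}(0)$. On $[t_1,t_1+1]$, Gronwall's inequality gives
$$\|\dot\gamma-f(\gamma)\|\le(2+\Lambda)e^\Lambda\delta,\qquad \|\gamma\|\ge e^{-\Lambda}\rho-e^\Lambda\delta.$$
If $c_1$ is small in terms of $c,q,\Lambda$, then $\gamma$ avoids the origin and satisfies (4). This contradicts Lemma III.3.

Partition the shell $\rho\le\|x\|\le2\rho$ into $O(\rho^{-nq})$ cells of diameter at most $\delta$. By the preceding paragraph, any two visits to one cell are less than one time unit apart. The total time spent in the shell is therefore $O(\rho^{-nq})$, uniformly over solutions.

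If $q>0$, summing over dyadic shells shows that the solution enters $B_\rho(0)$ within time $C\rho^{-nq}$. Thereafter $\|x\|\le C_0\rho$. This proves (3) with $m=nq$.

If $q=0$, a bounded number of dyadic shells covers the region $\|x(0)\|/(2C_0)\le\|x\|\le C_0\|x(0)\|$. Hence $\|x(T)\|\le\|x(0)\|/2$ for a fixed $T$. Iteration gives exponential stability. ∎

**Remark III.5.** The nominal system must be autonomous here. Consider $\dot x=x\sin(\log|x|+a(t))$, with $a(t)=\frac14\log\log(t+e)$. Under any $(0,\frac14)$-perturbation, $\psi=\log|x|+a(t)$ satisfies $|\dot\psi-\sin\psi|\le\frac12$. Thus $\psi$ stays within $2\pi$ of its initial value. The origin is $0$-robust and has finite gain, but $|x(t)|\asymp(\log t)^{-1/4}$ and $\mathcal D=\emptyset$.

## IV. Sharpness of the Bound

To attain the bound in Theorem III.4, a trajectory must visit a large share of the cells in each shell. At the same time, no perturbation may create a cycle anywhere near the origin. We first build a counter with these two properties and then realize it by Lipschitz and polynomial systems.

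### A. A Robust Counter

Fix $k\ge2$ and let $\lambda(s)=\min\{1,\max\{0,s\}\}$. For $y\in\mathbb R^{k-1}$ and $\vartheta\in(\mathbb R/2\pi\mathbb Z)^k$, put $\sigma_k=1$, $\eta_k=0$, $H_1=0$, and
$$\begin{aligned}
\sigma_j&=\max\{-1,\min\{1,2\cos\vartheta_{j+1}\}\},&&j<k,\\
\eta_j&=20\operatorname{sgn}(y_j)\,\lambda(|y_j|-3),&&j<k,\\
H_j&=\lambda(5-|y|_\infty)\,\lambda(4|\cos\vartheta_j|-3)\,\lambda(2-\sigma_{j-1}y_{j-1}),&&j>1.
\end{aligned}$$
Define
$$G_j(y,\vartheta)=\sigma_j(1-2H_j)-\eta_j,\qquad 1\le j\le k.\tag{5}$$
The map $G$ is bounded and Lipschitz, and $G_k=1$ when $|y|_\infty\ge5$. A subscript $<$ will denote the first $k-1$ components of a vector.

For $p\in\mathbb R^k$ with $p_k>0$, write $N=p_k$ and $y=p_</N$. A *run* is a locally Lipschitz curve $p(\tau)$, defined on an interval starting at $0$, such that
$$|p'-G(y,p)|_\infty\le\tfrac12\quad\text{almost everywhere}.$$
The coordinates $p_j$ act as digits. Digit $j+1$ sets the direction $\sigma_j$ of digit $j$. The term $H_j$ holds digit $j$ back until digit $j-1$ has completed a sweep. The terms $\eta_j$ keep $y$ bounded.

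**Lemma IV.1.** *There are $N_0,C>0$, depending only on $k$, such that every run with $N(0)\ge N_0$ and $|y(0)|_\infty\le6$ has the following properties:*

- *(a) $N(\tau)\ge N(\tau')-\pi$ for $\tau\ge\tau'$, and $|y(\tau)|_\infty\le\max\{4,|y(0)|_\infty\}$;*
- *(b) $\tau\le CN(\tau)^k$;*
- *(c) if $|y(0)|_\infty\le4$, then $N(\tau)^k\le C(N(0)^k+\tau)$.*

*Proof sketch.* While the higher digits are held, $p_j$ crosses the zeros of $\cos p_j$ in only one direction. For $j>1$, each advance by $\pi$ requires $p_{j-1}$ to travel a distance comparable to $N$. By induction, this takes time comparable to $N^{j-1}$. Summing over the advances of $p_k$ gives (b) and (c). Appendix I contains the full proof. ∎

### B. Lipschitz Systems

We now use an inverse power of the radius as the highest digit.

**Theorem IV.2.** *For every $n\ge2$ and $q>0$, there is a locally Lipschitz system (1) whose origin is $q$-robustly of degree $nq$. Under each allowed perturbation, $\|x(t)\|\asymp t^{-1/(nq)}$ for an open set of initial states accumulating at the origin.*

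*Proof.* Take $k=n$, $r=\|x\|$, and $N=r^{-q}$. On the half-space $x_n>0$, put $y=x_</x_n$ and $p=(Ny,N)$. Define $f$ there by
$$\dot N=G_n(y,p),\qquad \dot y=\frac{\lambda(7-|y|_\infty)}{N}\bigl(G_<(y,p)-yG_n(y,p)\bigr).$$
For $|y|_\infty\ge7$, this is the field $-r^qx/q$. Use the same formula for $x_n\le0$.

On the cone $|y|_\infty\le8$, the field is $r^{q+1}$ times a bounded Lipschitz function of $(y,p)$. There $\|D_xy\|=O(r^{-1})$ and $\|D_xp\|=O(r^{-q-1})$. Hence $f$ is locally Lipschitz, including at the origin.

For $|y|_\infty\le6$, we have $\dot p=G(y,p)$. A $(q,c)$-perturbation changes $\dot p$ by $O(c)$ on this cone, and changes $\dot N$ by at most $qc$ everywhere near the origin. Choose $c$ small. A small nonzero solution of (2) then has $\dot N\ge1/2$ until it enters the cone $\{x_n>0,\ |y|_\infty\le5\}$. If it enters, Lemma IV.1(a) shows that it remains there and is a run from that time on.

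In either case, parts (a) and (b) give
$$N(t)\ge N(t_0)-\pi,\qquad t-t_0\le CN(t)^n.$$
These inequalities imply (3) with $m=nq$. For small initial states with $x_n>0$ and $|y|_\infty<4$, parts (b) and (c) give $N(t)\asymp t^{1/n}$, as required. ∎

### C. Polynomial Systems

The preceding field oscillates more and more rapidly near the origin, which a polynomial cannot do. Seven additional state variables suffice to generate the oscillations dynamically.

**Theorem IV.3.** *Let $n\ge9$ and $L\ge1$ be integers. There is a positive even integer $d=d(n,L)$ with the following property. For each even $a\ge2$, put*
$$q=d+a(L+13),\qquad m=q+(n-8)aL.$$
*Then there is a polynomial vector field on $\mathbb R^n$, of algebraic degree at most $q+1$, whose origin is $q$-robustly of degree $m$. Under each allowed perturbation, $\|x(t)\|\asymp t^{-1/m}$ for an open set of initial states accumulating at the origin.*

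*In particular, choosing $L$ large and then $a$ large makes $m/q$ arbitrarily close to $n-7$.*

*Proof sketch.* Take $k=n-7$, $\varepsilon=\|x\|^a$, and $N=\varepsilon^{-L}$. Since runs tolerate errors, $G$ may be replaced by a trigonometric polynomial in $p$. It then suffices to compute finitely many phases $\kappa\cdot p$ modulo $2\pi$.

These phases have size $O(\varepsilon^{-L})$. We obtain each from a bounded number by $L$ multiplications by an integer near $1/\varepsilon$, reducing modulo $2\pi$ after each multiplication. A continuous system cannot perform this reduction correctly near a branch cut. We therefore average over many positions of the cut, most of which give the right answer.

The computation uses four real registers and a three-dimensional clock. Its duration is a power of $1/\varepsilon$ that does not depend on $L$, so its cost in the ratio $m/q$ vanishes as $L\to\infty$. A trajectory that never starts the computation has decreasing radius. A trajectory that does start it follows a run thereafter. Appendix II contains the full proof. ∎

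**Example IV.4.** Take $n=10$ and $L=52$. Then $m/q\to2.6$ as $a\to\infty$, so $m>2.5q$ for large $a$. Every smooth field with the same Taylor polynomial of order $q+1$ has this same degree $m$. This includes $f(x)-\beta\|x\|^{q+2}x$ for every $\beta>0$, although the added damping term alone has the much smaller degree $q+2$.

## V. Conclusion and Future Work

For autonomous systems with finite gain, robustness of order $q$ implies a degree-$nq$ estimate. This bound is exact for Lipschitz systems. For polynomial systems with $n\ge9$, the best factor lies in $[n-7,n]$. We have not determined its exact value, or the least dimension in which a $q$-robust polynomial equilibrium can have degree greater than $q$. The upper bound uses time-varying perturbations, and we do not know whether robustness under smooth autonomous perturbations alone implies an algebraic rate.

## Appendix I. Proof of Lemma IV.1

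Constants depend only on $k$, and $N_0$ is taken large. Along a run, $|p_j'|\le22$ and $|N'|\le3/2$.

Call $[\pi l-\pi/3,\pi l+\pi/3]$ *lane $l$*, and call the intervals between lanes *gaps*. When $j>1$ and $p_j$ is in lane $l$, we have $\sigma_{j-1}=(-1)^l$.

Suppose that, on a time interval, $\sigma_j$ has the constant value $\sigma\in\{-1,1\}$ and, if $j<k$, that $\sigma y_j\le3$. Then $\sigma\eta_j\le0$. By (5), $\sigma p_j'\ge1/2$ wherever $H_j=0$, and in particular wherever $|\cos p_j|\le3/4$. This gives the following ratchet property on that interval.

**(R)** *The coordinate $p_j$ crosses gaps only in direction $\sigma$, spending time at most $\pi$ in each. It never returns to a lane it has left, and never retreats by more than $\pi$.*

*Proof of (a).* Property (R) always applies to $j=k$, which gives the bound on $N$. We also have $Ny_j'=p_j'-y_jN'$. If $4\le|y_j|\le7$, then
$$N|y_j|'\le\tfrac32-20+7\cdot\tfrac32<0.$$
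This gives the bound on $y$.

Call a time interval *$j$-quiet* if each of $p_{j+1},\dots,p_k$ stays in a single lane on it. Every interval is $k$-quiet. On a $j$-quiet interval, $\sigma_j$ is a constant sign. If $j<k$, then $N$ varies there by less than $\pi$, and in estimates we write $N$ for its initial value.

*Proof of (b).* We prove the following statement for $j<k$ by induction.

**($A_j$)** *On a $j$-quiet interval, $\sigma_jy_j\ge2$ holds at all times after an initial period of length $O(N^j)$.*

Initially $\sigma_jp_j\ge-6N$. While $\sigma_jp_j\le5N/2$, we have $\sigma_jy_j\le3$, so (R) applies. If $j=1$, then $H_1=0$, and $\sigma_1p_1\ge5N/2$ is achieved within time $O(N)$.

If $j>1$, each stay of $p_j$ in a lane is $(j-1)$-quiet. By ($A_{j-1}$), $H_j$ vanishes after time $O(N^{j-1})$, and $p_j$ then leaves the lane within bounded time. There are $O(N)$ lanes and gaps to cross. Hence $\sigma_jp_j\ge5N/2$ is achieved within time $O(N^j)$.

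Applying (R) to any later excursion below this level gives $\sigma_jp_j\ge5N/2-\pi$. Thus $\sigma_jy_j\ge2$ from then on, which proves ($A_j$).

By ($A_{k-1}$), the same reasoning shows that each stay of $p_k$ in a lane lasts $O(N^{k-1})$. By (R), only $O(N(\tau))$ lanes and gaps are visited before time $\tau$, and $N\le N(\tau)+\pi$ during those visits. This proves (b).

*Proof of (c).* Now $|y|_\infty\le4$ throughout. We prove the following statement for $j<k$ by induction.

**($B_j$)** *If $I$ is $j$-quiet and $|y_j|\le3$ on $I$, then $p_j$ varies by $O(1+|I|/N^{j-1})$ on $I$.*

The speed bound gives ($B_1$). Let $2\le j\le k$ and assume ($B_{j-1}$). Let $I$ be $j$-quiet, with $|y_j|\le3$ on $I$ if $j<k$. Then $\eta_j=0$ on $I$.

Suppose that $p_j$ first reaches, at time $\tau_1\in I$, a lane center $\pi l$ lying strictly ahead of its initial value in direction $\sigma_j$. We claim that
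$$(-1)^ly_{j-1}(\tau_1)>1.\tag{6}$$
Otherwise $H_j=1$ at $\tau_1$. By continuity, $\sigma_jp_j'\le-1/4$ almost everywhere near $\tau_1$, which is impossible at a first arrival.

Let $\tau_2\in I$ be the first arrival at the next center. Applying (6) at both times, we find a subinterval of $[\tau_1,\tau_2]$ on which $y_{j-1}$ stays in $[-1,1]$ and moves from one endpoint to the other. On this subinterval, $p_{j-1}$ changes by at least $N=N(\tau_1)$.

By (R), the subinterval consists of at most two $(j-1)$-quiet intervals and one interval of length at most $\pi$. Therefore ($B_{j-1}$) gives
$$N\le C\bigl(1+(\tau_2-\tau_1)/N^{j-2}\bigr).$$
For large $N_0$, it follows that
$$\tau_2-\tau_1\ge N^{j-1}/(2C).\tag{7}$$
For $j<k$, (7) and (R) prove ($B_j$). For $j=k$, summing (7) over consecutive centers between $N(0)$ and $N(\tau)$ proves (c). ∎

## Appendix II. Proof of Theorem IV.3

Put $k=n-7$ and $Q=L+13$. Write $x=(u,X)\in\mathbb R\times\mathbb R^{n-1}$ and $r=\|x\|$. On each half-space $u>0$ and $u<0$, use the coordinates $r$ and
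$$\xi=X/u=(y,\zeta,v,b,z,w)\in\mathbb R^{k-1}\times\mathbb C\times\mathbb R^3\times\mathbb C.$$
Polynomial always means polynomial in the real coordinates. Set
$$\varepsilon=r^a,\qquad N=\varepsilon^{-L},\qquad p=(Ny,N),\qquad \theta=\arg\zeta.$$
The pair $(\zeta,v)$ is the clock, and $R=(b,z,w)$ contains the registers.

### Step 1: The program

Let $\mathbf e=(0,\dots,0,1)\in\mathbb R^k$. Since $G$ is bounded and Lipschitz, the Fejér means of $G-\mathbf e$ in $\vartheta$ converge uniformly in $(y,\vartheta)$. Hence there are a finite set $\mathcal K\subset\mathbb Z^k$ and bounded continuous maps $A_\kappa:\mathbb R^{k-1}\to\mathbb C^k$ with
$$\Bigl|G(y,\vartheta)-\mathbf e-\sum_{\kappa\in\mathcal K}\operatorname{Re}\bigl(A_\kappa(y)e^{i\kappa\cdot\vartheta}\bigr)\Bigr|_\infty\le\frac1{20}.\tag{8}$$
The last component of each $A_\kappa(y)$ vanishes for $|y|_\infty\ge5$, because $G_k=1$ there. Choose an integer $P\ge2$ with
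$$\frac{2(L+1)}P\sum_{\kappa\in\mathcal K}\sup_y|A_\kappa(y)|_\infty\le\frac1{20}.\tag{9}$$
Let $\ell_\kappa(y)=\kappa\cdot(y,1)$, so that $\kappa\cdot p=\varepsilon^{-L}\ell_\kappa(y)$.

An *instruction* is one of the following vector fields in $R$. Components not displayed are zero.

- The *assignment* $\varrho\leftarrow U/V$ is $\varrho'=U-V\varrho$. Here $\varrho$ is one register, and $U,V$ are polynomials not involving it. If no denominator is written, $V=1$.
- *Wind* is $z'=-\varepsilon z$, $\;w'=i(1-\varepsilon b)zw$.
- *Unwind*$(\beta)$ is $z'=\operatorname{Im}(e^{-i\beta}w)$, $\;w'=-i\operatorname{Im}(e^{-i\beta}w)\,w$.
- *Idle* is the zero field.

Let $\operatorname{Mul}(\beta)$ denote the sequence
$$w\leftarrow1;\quad\text{Wind};\quad z\leftarrow\beta;\quad\text{Unwind}(\beta).$$
For every $\kappa\in\mathcal K$ and every tuple $(\beta_0,\dots,\beta_L)$ with entries in $\{2\pi l/P:0\le l<P\}$, form the *block*
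$$\begin{gathered}
b\leftarrow0;\quad z\leftarrow2\pi;\quad\operatorname{Mul}(\beta_0);\quad b\leftarrow(2\pi)^{-1}z;\\
z\leftarrow\ell_\kappa(y)/(1-\varepsilon b)^L;\quad\operatorname{Mul}(\beta_1);\ \dots;\ \operatorname{Mul}(\beta_L);\quad\text{Idle}.
\end{gathered}\tag{10}$$

Concatenate all blocks into a list $Z_0,\dots,Z_{J-1}$ of instructions, each polynomial in $(R,y,\varepsilon)$. Put $\omega_j=e^{2\pi ij/J}$. Assign to $Z_j$ the *slot* $|\theta-2\pi j/J|\le\pi/J$ and the nonnegative weight
$$\alpha_j=\varepsilon^3v^{2Q}\prod_{l\ne j}|\zeta-\omega_l|^{2Q}.$$
A *revolution* is a passage of $\theta$ through slots $0,\dots,J-1$.

### Step 2: The vector field

Let $W$ be the compact set of all $\xi$ such that $\theta$ lies in the closed middle half of an idle slot and
$$|y|_\infty\le5,\qquad \tfrac12\le|\zeta|\le2,\qquad |v|\le3,\qquad |R|_\infty\le21.\tag{11}$$
Put $\ell_*=\max\{|\ell_\kappa(y)|:\kappa\in\mathcal K,\ |y|_\infty\le7\}$. Let $K=\{\|\xi\|\le\rho\}$ be a ball containing all points with
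$$|y|_\infty\le7,\qquad|\zeta|\le3,\qquad|v|\le4,\qquad|R|_\infty\le23+\ell_*.$$

Choose a continuous cutoff $\chi(\zeta,v,R)$ that vanishes unless the last three conditions in (11) hold, and that equals $1$ when $\frac34\le|\zeta|\le\frac32$, $|v|\le2$, and $|R|_\infty\le20$. For each block $B$, with mode $\kappa(B)$, choose a continuous $\chi_B(\theta)\ge0$ supported in the middle half of its idle slot, with $\int\chi_B\,d\theta=P^{-L-1}$. Define
$$\Gamma(\xi)=\frac{\mathbf e}{2\pi}+\chi\sum_B\chi_B(\theta)\operatorname{Re}\bigl(A_{\kappa(B)}(y)e^{iz}\bigr).$$
This map is continuous, and $\Gamma_k=1/(2\pi)$ outside $W$.

There is a polynomial map $\hat\Gamma$ such that
$$|\hat\Gamma-\Gamma|_\infty\le\tfrac1{200}\ \text{ on }K,\qquad \hat\Gamma_k\ge0\ \text{ outside }W.\tag{12}$$
Indeed, approximate $\Gamma$ within $1/400$ on $\|\xi\|\le3\rho$, and add $(\|\xi\|/2\rho)^{2D}$ to the last component. For a large integer $D$, this term is at most $1/400$ on $K$ and dominates the approximant on $\|\xi\|\ge3\rho$.

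Let $\xi'=F(\xi,\varepsilon)$ be the polynomial system
$$\begin{aligned}
\zeta'&=(1-|\zeta|^2+i\varepsilon^6)\zeta,&\qquad v'&=\varepsilon^2-(\varepsilon^2+|\zeta^J-1|^2)v,\\
R'&=\textstyle\sum_j\alpha_jZ_j,&\qquad y'&=\varepsilon^Q(\hat\Gamma_<-y\hat\Gamma_k).
\end{aligned}\tag{13}$$
Its degree in $\varepsilon$ is at most $Q$. Choose an even $d\ge3+\max\{\deg_\xi F,\deg\hat\Gamma_k\}$. This choice is independent of $a$, and $q=d+aQ$. Put
$$\Phi(x)=u^{d-1}\bigl(0,F(X/u,r^a)\bigr),\qquad \mu=r^2u^{d-2},$$
and define
$$f(x)=r^2\Phi-\langle x,\Phi\rangle x-\frac{\mu\,r^{aQ}}{aL}\hat\Gamma_k(X/u)\,x-2c\,r^qx,\tag{14}$$
where $c\in(0,1)$ is chosen below. Since $a$ and $d$ are even, $f$ is a polynomial of degree at most $q+1$.

Let $g$ be any $(q,c)$-perturbation. The first two terms of (14) together preserve $r$. By (12), the third does not increase $r$ outside $W$, and it vanishes when $u=0$. Consequently, solutions of (2) satisfy
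$$\dot r\le-cr^{q+1}\qquad\text{if }u=0\text{ or }\xi\notin W.\tag{15}$$

For $\xi\in K$, we have $\mu\asymp r^d$. Use the time $ds=\mu\,dt$, and denote $d/ds$ by a prime. The first three terms of (14) induce exactly (13) together with $N'/N=\varepsilon^Q\hat\Gamma_k$, and hence $p'=\varepsilon^{13}\hat\Gamma$. The remaining term and $g$ add $O(c\varepsilon^Q)$ to $\xi'$ and to $N'/N$. Fix $c$ so small that
$$|p'-\varepsilon^{13}\hat\Gamma|_\infty\le\varepsilon^{13}/200\qquad\text{for }\xi\in K.\tag{16}$$

From now on, $r$ is small. Constants may depend on the choices above, but not on $g$ or on the solution. The estimates are made while $\xi\in K$, and they will show that a solution starting in $W$ never reaches the boundary of $K$.

On an $s$-interval of length $O(\varepsilon^{-6})$, the quantities $\log\varepsilon$ and $y$ change by $O(\varepsilon^{Q-6})$, and $p$ changes by $O(\varepsilon^7)$.

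### Step 3: The clock

Consider a solution starting in $W$. Put $S=|\zeta^J-1|$ and $v_*=\varepsilon^2/(\varepsilon^2+S^2)\in(0,1]$. Up to errors $O(\varepsilon^Q)$,
$$\theta'=\varepsilon^6,\qquad|\zeta|'=|\zeta|(1-|\zeta|^2),\qquad v'=(\varepsilon^2+S^2)(v_*-v).$$
Thus the bounds on $\zeta$ and $v$ in (11) persist. After time $O(\log(1/\varepsilon))$, the inequality $\bigl||\zeta|-1\bigr|\le\varepsilon^6$ holds and persists, so $\zeta'=O(\varepsilon^6)$.

The partial derivatives of $v_*$ in $\zeta$ and $\varepsilon$ are $O(1/\varepsilon)$. Hence
$$(v-v_*)'=-(\varepsilon^2+S^2)(v-v_*)+O(\varepsilon^5).$$
After a further time $O(\varepsilon^{-2}\log(1/\varepsilon))$, the inequality $|v-v_*|\le\varepsilon$ also holds and persists. Since every $\alpha_j$ is $O(\varepsilon^3)$, both $R$ and $\theta$ change by $o(1)$ during this transient. The clock therefore settles before leaving its idle slot.

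Once the clock has settled, $|v|S=O(\varepsilon)$. Outside slot $j$, it follows that
$$\alpha_j=\varepsilon^3\bigl(|v|S/|\zeta-\omega_j|\bigr)^{2Q}=O(\varepsilon^{2Q}).$$
For $|\theta-2\pi j/J|\le\varepsilon$, we have $S=O(\varepsilon)$, so $v\asymp1$ and $\alpha_j\asymp\varepsilon^3$. This part of the slot lasts at least $\varepsilon^{-5}$.

In each revolution, including the initial partial one, freeze the arguments $y$ and $\varepsilon$ of the instructions at their starting values. Put $\nu=\varepsilon^{Q-12}=\varepsilon^{L+1}$. During slot $j$, we then have
$$R'=\alpha(s)Z_j(R)+E(s),\quad \alpha\ge0,\quad\int\alpha\,ds\ge C^{-1}\varepsilon^{-2},\quad\int\|E\|\,ds=O(\nu).\tag{17}$$
The error $E$ includes the perturbation, the other instructions, and the effect of freezing. Each contributes $O(\varepsilon^{Q-6})$ for a time $O(\varepsilon^{-6})$.

### Step 4: Execution of a block

By (17), a register on which the current instruction does not act changes by $O(\nu)$.

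*Assignment.* In every assignment in (10), $V=1+O(\varepsilon)$, and the target $U/V$ varies by $O(\nu)$. By variation of constants, the register stays within $O(\nu)$ of the segment joining its initial value to the target. It ends within $O(\nu)$ of the target.

*Wind.* The modulus $|w|$ changes by $O(\nu)$, and $|z|'\le-\varepsilon\alpha|z|+\|E\|$. Hence $|z|$ increases by at most $O(\nu)$, its final value is $O(\nu)$, and $\int\varepsilon\alpha|z|\,ds=O(1)$.

Suppose $b=\bar b+O(\nu/\varepsilon)$ for a bounded constant $\bar b$, and put $M=\varepsilon^{-1}-\bar b$. Then
$$(we^{iMz})'=i\varepsilon\alpha z(\bar b-b)\,we^{iMz}+O(\|E\|/\varepsilon).$$
Thus $we^{iMz}$ changes by $O(\nu/\varepsilon)$. If initially $w=1+O(\nu)$ and $z=z_0$, then finally
$$w=e^{iMz_0}+O(\nu/\varepsilon).\tag{18}$$

*Unwind.* This instruction always begins with $z=\beta+O(\nu)$ and $|w|=1+O(\nu)$, and it changes $|w|$ by $O(\nu)$. Write $w=|w|e^{i(\beta+\psi)}$, with $\psi$ continuous and initially equal to $\psi_0\in[-\pi,\pi]$. Then
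$$\psi'=-\alpha|w|\sin\psi+O(\|E\|),\qquad(z+\psi)'=O(\|E\|).$$
While $2\pi\le|\psi|\le3\pi$, we have $|\psi|'\le C\|E\|$. Hence $|\psi|\le2\pi+O(\nu)$ and $|z|<6\pi$ throughout, whatever the value of $\psi_0$.

If $|\psi_0|\le\pi-\pi/(2P)$, then $|\psi|$ stays below $\pi-\pi/(3P)$ and satisfies $|\psi|'\le-C^{-1}\alpha|\psi|+C\|E\|$. In this case the instruction ends with
$$\psi=O(\nu),\qquad z=\beta+\psi_0+O(\nu).\tag{19}$$

*Bounds for every block.* These estimates show that a block beginning with $|R|_\infty\le22$ keeps $|R|_\infty<23+\ell_*$. In its idle slot, $|b|\le3$, $|z|\le6\pi<20$, and $|w|\le2$. Thus $\chi=1$ there, and the next block begins with the required bound. In particular, $\xi$ stays in the interior of $K$ throughout any revolution that begins with $|y|_\infty\le6$.

*Correctness of most blocks.* Call $\beta$ *safe* for a real number $\varphi$ if its distance from $\varphi+\pi+2\pi\mathbb Z$ is at least $\pi/P$. At most one of the $P$ available values is unsafe. For safe $\beta$, let $[\varphi]_\beta$ be the representative of $\varphi$ modulo $2\pi$ in $(\beta-\pi,\beta+\pi)$.

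Suppose $\operatorname{Mul}(\beta)$ begins with
$$b=\bar b+O(\nu/\varepsilon),\qquad Mz\equiv\varphi+O(\delta)\pmod{2\pi},$$
where $M=\varepsilon^{-1}-\bar b$ and $\nu/\varepsilon\le\delta\le\varepsilon$. If $\beta$ is safe for $\varphi$, then (18) and (19) show that it ends with
$$z=[\varphi]_\beta+O(\delta).\tag{20}$$

Apply (20) first to $\operatorname{Mul}(\beta_0)$, for which $b=O(\nu)$ and $\varphi=2\pi/\varepsilon$. If $\beta_0$ is safe, the next assignment gives
$$b=\bar b+O(\nu/\varepsilon),\qquad\bar b=\frac{[2\pi/\varepsilon]_{\beta_0}}{2\pi}.$$
For this $\bar b$, the number $M=\varepsilon^{-1}-\bar b$ is an integer. Define
$$\varphi_j=M^j\,\frac{\ell_\kappa(y)}{(\varepsilon M)^L},\qquad0\le j\le L.$$
The following assignment gives $z=\varphi_0+O(\nu)$.

Suppose also that $\beta_j$ is safe for $\varphi_j$ for $1\le j\le L$. Multiplication by the integer $M$ preserves congruences modulo $2\pi$. Induction using (20) therefore gives $z\equiv\varphi_j+O(\nu\varepsilon^{-j})$ after $\operatorname{Mul}(\beta_j)$. Since $\varphi_L=\kappa\cdot p$, in the idle slot we have
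$$e^{iz}=e^{i\kappa\cdot p}+O(\varepsilon).\tag{21}$$
The numbers $\varphi_j$ do not depend on $\beta_1,\dots,\beta_L$. Hence, for each $\kappa$, (21) holds in all but a fraction at most $(L+1)/P$ of its blocks.

### Step 5: Reduction to the counter

Integrate (16) over one complete revolution, using $\theta'=\varepsilon^6(1+o(1))$. With $y,p,\varepsilon$ evaluated at the start, the increment of $p$ satisfies
$$\bigl|\varepsilon^{-7}\Delta p-G(y,p)\bigr|_\infty\le\frac1{20}+\frac1{20}+\frac{2\pi}{200}+\frac{2\pi}{200}+o(1)<\frac14.\tag{22}$$
The first error comes from (8). The second comes from the blocks in which (21) may fail, and is bounded by (9). The next two come from (12) and (16).

Assign to this revolution a $\tau$-interval of length $\varepsilon^7$, and interpolate linearly between the initial and final values of $p$. Along this segment, $G$ changes by $O(\varepsilon^7)$. By (22), the polygon formed from successive revolutions is a run.

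The first complete revolution begins with $|y|_\infty\le5+o(1)$. By Lemma IV.1(a), every later one begins with $|y|_\infty\le6$ and with $N$ no more than $\pi$ below any earlier vertex value. Thus $r$ stays small, and Steps 3 and 4 apply by induction to all revolutions. Along the actual solution, $N$ never decreases by more than $\pi+1$.

A revolution takes physical time comparable to $r^{-d}\varepsilon^{-6}$, so the revolutions cover all future time. Moreover,
$$\frac{\Delta t}{\Delta\tau}\asymp r^{-d}\varepsilon^{-13}=N^h,\qquad h=\frac{d+13a}{aL},\qquad N^{k+h}=r^{-m}.\tag{23}$$
Let $t_1$ be the starting time in $W$. By Lemma IV.1(b) and (23), the complete revolutions before time $t$ last $O(N(t)^{k+h})$ in total. The at most two incomplete ones last $O(N(t)^h)$. Hence
$$r(t)\le Cr(t_1),\qquad t-t_1\le Cr(t)^{-m}\qquad(t\ge t_1).\tag{24}$$

Now take an arbitrary small nonzero solution starting at time $t_0$. Until it first enters $W$, (15) shows that $r$ decreases and that
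$$t-t_0\le Cr(t)^{-q}\le Cr(t)^{-m}.$$
If it enters $W$, (24) applies from then on. Combining the two periods gives (3), so $m\in\mathcal D_u$.

Finally, suppose the solution starts in the interior of $W$, with $|y|_\infty<3$ and $r$ small. These initial states form an open set accumulating at the origin. The associated run is defined for all $\tau\ge0$: if $\tau$ stayed bounded, then $N$ would stay bounded, and the infinitely many increments $\varepsilon^7$ would have a positive lower bound.

Lemma IV.1(b) and (c) now give $N\asymp\tau^{1/k}$ as $\tau\to\infty$. By (23),
$$t\asymp\tau^{1+h/k}\asymp N^{k+h}=r^{-m}.$$
Thus $\|x(t)\|\asymp t^{-1/m}$. Together with (3), this gives $\mathcal D=\mathcal D_u=[m,\infty)$ for every $(q,c)$-perturbation. ∎
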